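\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cs}{C_{\mathrm{self}}}
\newcommand{\Ch}{C_{\mathrm{hop}}}

\begin{document}

\title{Secure Communication over 1-2-1 Networks\\ with a Steering Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known secure rates of 1-2-1 networks, the noiseless acyclic model of mmWave relaying, assume a static eavesdropper who stays on the same $K$ edges throughout. This paper lets her choose $K$ edges anew, and adaptively, in every slot. Only the source has private randomness, and rates are measured in the limit of large packets. First, when the nodes share no randomness, the secure capacity is derived for every network with unit capacity edges. It is zero once the eavesdropper has as many beams as the destination. Then, the nodes are given a common hopping pattern, which the eavesdropper learns one slot late. With this pattern every network, with any edge capacities and any $K$, retains at least half of its static secure capacity. It retains all of it if $K=1$, or if the static capacity is achieved by codes in which the destination decodes the keys. Finally, for every $K\ge 8$, a network is constructed in which no hopping code reaches the static capacity.
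\end{abstract}

\section{Introduction}
A mmWave link carries data only while its two ends point their beams at each other. The 1-2-1 model of~\cite{gauss} keeps this constraint and removes the noise. Each relay has one transmit beam and one receive beam, while the source and the destination have $M$ beams each. Agarwal, Ezzeldin, Cardone and Fragouli~\cite{source} showed that steering is also a resource for secrecy. In a wired unit capacity network, $K$ wiretaps cost $K$ units of rate~\cite{caiyeung}. In a 1-2-1 network they can cost much less, because the traffic keeps moving while the wiretaps stay in place.

Their basic example is the diamond network with $N$ relays and $M=K=1$. The source cycles through the relays, the eavesdropper Eve sees one packet in $N$, and the secure rate is $1-1/N$. If Eve has a steerable antenna of her own, however, she can cycle along with the source and see everything. We ask how much of the secure capacity survives when Eve steers as fast as the network does.

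Randomizing the schedule meets two obstacles. The first is that a receiver must know where to listen, and whatever tells it may also tell Eve. The second remains even if the schedule is secret. A relay that combines two packets must receive them in different slots, so a codeword crosses the network over many slots. An Eve who moves in the meantime can see it on more than $K$ edges, where a static security guarantee says nothing. Nor can we repair optimal codes one by one, since they are not known for general networks.

\smallskip
\noindent{\bf Main Contributions.}
All results concern noiseless acyclic networks, large packets, and private randomness at the source only. Let $C(K)$ be the secure capacity against a static Eve, and let $H_v$ be the maximum number of vertex disjoint paths.

(a) Without shared randomness and with unit capacity edges, the secure capacity against a steering Eve is $\min(M,H_v)(1-K/H_v)$ if $K<\min(M,H_v)$, and zero otherwise. In particular, no code at all rescues the example above.

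(b) Our main result concerns nodes that share a hopping pattern. The pattern is disclosed to Eve after each slot, so it cannot serve as an encryption key. The resulting capacity satisfies
\[
\tfrac12\, C(K)\le \Ch(K)\le C(K)
\]
for every topology, all edge capacities, and all $M$ and $K$. Moreover $\Ch(1)=C(1)$, and for any $K$ there is no loss for codes in which the destination decodes the keys. The proof transforms an arbitrary, possibly nonlinear, static code, and needs no knowledge of $C(K)$.

(c) Some loss can be unavoidable. For every $K\ge8$ we give a network with $M=1$ and unequal edge capacities in which $\Ch(K)<C(K)$.

\smallskip
\noindent{\bf Related Work.}
The bounds of~\cite{source} were sharpened for atomic networks by Milanian, Jeong and Cardone~\cite{atomic}, again for a static Eve. Random path selection on a single mmWave hop was studied in~\cite{talwar}. For wired networks with unequal capacities, Cui, Ho and Kliewer~\cite{cui} gave codes that cancel keys at relays, and showed that the static capacity is NP-hard to compute.

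Shioji, Matsumoto and Uyematsu~\cite{shioji} showed that re-selecting the wiretaps in each slot breaks a known static-secure network code. Cai and Hayashi~\cite{caihayashi} studied an Eve who picks her edges adaptively, but with one budget for the whole transmission. The closest result to (b) is due to Fischer and Parter~\cite{fp}. They make any distributed algorithm that resists $K$ static wiretaps resist $K$ mobile ones, at the cost of a factor $O(K)$ in rounds. Their overhead becomes constant if a constant fraction of $K$ is given up. Their result covers interactive protocols and perfect secrecy, and uses private randomness at every node. Ours covers acyclic codes and uses a shared pattern, and it keeps $K$ unchanged at a cost of at most a factor $2$.

We borrow several ideas. Comparing random probes with a bounded number of probes is familiar from side-channel analysis~\cite{ddf}. The fact that a bounded sequence cannot fluctuate at many time scales at once comes from selective prediction~\cite{drucker,qv}. The passage from weak to strong secrecy follows Maurer and Wolf~\cite{mw}. The tests in Section~\ref{sec:gap} are in the spirit of the reductions in~\cite{changrant,huang}.

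\smallskip
\noindent{\bf Paper Organization.}
Section~\ref{sec:model} defines the model. Sections~\ref{sec:self}, \ref{sec:hop} and~\ref{sec:gap} prove (a), (b) and (c). Section~\ref{sec:concl} lists what remains open.

\section{System Model}
\label{sec:model}
\noindent{\bf Notation.} We write $[m]=\{1,\dots,m\}$, $X_A=(X_i)_{i\in A}$ and $x^+=\max(x,0)$. Logarithms are binary.

\smallskip
\noindent{\bf 1-2-1 Model.}
The network is a directed acyclic graph $G=(V,E)$ with capacities $c_e>0$, the smallest of which is $c_{\min}$. It has a source $S$, a destination $D$ reachable from $S$, and relays. As in~\cite{source}, a direct edge from $S$ to $D$ is subdivided by a relay.

A code uses $n$ slots and has a packet size $b$. At the start of a slot, each relay points at most one beam along an incoming edge and at most one along an outgoing edge. The source and the destination point at most $M$ beams each. A transmit beam on $e$ sends a packet of $\lfloor c_eb\rfloor$ bits. A receive beam on $e$ obtains this packet, or the symbol $\varnothing$ if none is sent. Within a slot the nodes act in topological order. A \emph{state} is a set of edges that can have both ends aligned at the same time.

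The source holds a uniform $k$-bit message $W$ and private randomness. All other nodes are deterministic, and $Y$ denotes everything that $D$ observes. We distinguish three classes of codes.
\begin{itemize}
\item In a \emph{fixed} code, all beam directions are chosen in advance.
\item In a \emph{self-steered} code, each node chooses its beams as a function of what it knows at the start of the slot.
\item A \emph{hopping} code has a finite-valued random pattern $\Omega=(\Omega_1,\dots,\Omega_n)$, independent of the message and of the source's randomness. All nodes learn $\Omega_t$ at the start of slot $t$, and Eve learns it at the end of that slot. The beams in slot $t$ are a function of $\Omega_{[t]}$, and the packets may also depend on $\Omega_{[t]}$.
\end{itemize}
In fixed and hopping codes we may omit the packets that nobody receives, so that the active edges of each slot form a state.

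\smallskip
\noindent{\bf Adversary Model and Security.}
In each slot Eve taps at most $K\ge1$ edges and observes what is sent on them. A \emph{static} Eve always taps the same edges. A \emph{steering} Eve chooses them at the start of each slot, using private coins and everything she has learned. She knows the code. Her view $Z$ consists of her coins, her observations and the pattern, if there is one.

A rate $R$ is achievable if for every $\epsilon>0$ there is a code with $b\ge1/\epsilon$, $k\ge nb(R-\epsilon)$, error probability at most $\epsilon$, and
\begin{equation}
I(W;Z)\le\epsilon\quad\text{for every strategy of Eve.}
\label{eq:sec}
\end{equation}
The condition on $b$ discounts the $O(1)$ bits per slot that beam directions can signal, as the constant gap approximation of~\cite{gauss} does. It is no restriction for fixed codes against a static Eve, since copies of a code can be run side by side. By Fano's inequality, $k=O(nb)$. In achievability proofs we may take Eve to be deterministic, by conditioning on her coins.

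We write $C(K)$ for the capacity of fixed codes against a static Eve, which is the quantity studied in~\cite{source}. We write $\Cs(K)$ and $\Ch(K)$ for the capacities of self-steered codes and of hopping codes against a steering Eve.

\smallskip
\noindent{\bf Two Tools.}
We use the leftover hash lemma in the following form~\cite{dodis}. Suppose that $-\log P(U|Z)\ge h$ except with probability $\eta$, and that $Z'$ is a string of $v$ bits. Let $f$ be drawn independently from a universal family with $r$ output bits. Then $f(U)$ is within total variation distance $2\eta+2^{-(h-v-r)/2}$ of being uniform and independent of $(Z,Z',f)$.

The next lemma, whose proof is in the Appendix, lets us work with equivocations.

\begin{lem}
\label{lem:amp}
Consider self-steered codes or hopping codes. Suppose that for every $\delta>0$ the class contains a code with $b\ge1/\delta$ whose uniform message $U$ satisfies $H(U|Y)\le\delta nb$, and $H(U|Z)\ge(R-\delta)nb$ for every steering Eve. Then $R$ is achievable in that class against a steering Eve.
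\end{lem}

\section{Unit Capacity Networks without Shared Randomness}
\label{sec:self}

\begin{thm}
\label{thm:self}
Consider any 1-2-1 network with unit capacity edges, and let $\hat M=\min(M,H_v)$. Then
\[
\Cs(K)=\begin{cases}\hat M\left(1-\dfrac{K}{H_v}\right)&\text{if }K<\hat M,\\[1ex] 0&\text{if }K\ge\hat M.\end{cases}
\]
\end{thm}

\begin{proof}
\textbf{Achievability:}
Let $K<\hat M$ and fix $H_v$ vertex disjoint paths. Their relays always point along the path and forward what they receive, sending zeros if they receive nothing. The source draws independent uniform $\hat M$-subsets $A_1,\dots,A_b$ of the paths. These are described by $bH_v$ bits.

The first $H_v$ slots convey this description to $D$. In each of them, $b$ of its bits are split into $K+1$ fresh additive shares, which travel on $K+1$ fixed paths. Eve misses a share in every slot, so her view of this phase is independent of the subsets.

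In the $t$-th of the next $b$ slots, $S$ and $D$ point along the paths in $A_t$, which carry independent uniform packets. These $\hat Mb$ packets form $U$, and $D$ receives all of them. Eve's taps meet at most $K$ paths and are independent of $A_t$. On average she therefore sees at most $K\hat M/H_v$ packets of $U$ in a slot. Given her past, her observation has entropy at most $H_v+bK\hat M/H_v$, where the first term accounts for $A_t$. Hence
\[
H(U|Z)\ge b^2\hat M\left(1-\frac K{H_v}\right)-bH_v,\qquad n=b+H_v .
\]
We let $b\to\infty$ and apply Lemma~\ref{lem:amp}.

\textbf{Outer Bound:}
Let $Y_v$ be the sequence of symbols received by a relay $v$. The receive beam of $v$ in slot $t$ is a function of the first $t-1$ of these symbols. By induction on $t$, Eve can keep one tap on the edge to which $v$ listens, and so obtain all of $Y_v$. With $M$ taps she can obtain $Y$ in the same way. Thus $\Cs(K)=0$ if $K\ge M$.

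By Menger's theorem, some set $\mathcal C$ of $H_v$ relays meets every path from $S$ to $D$. The nodes beyond this cut are deterministic, so $Y$ is a function of $Y_{\mathcal C}$. Thus $\Cs(K)=0$ also if $K\ge H_v$.

Now let $K<\hat M$. Each $Y_v$ has entropy at most $n(b+1)$. Also, $Y_{\mathcal C}$ is a function of the source's beams and packets, which have entropy at most $n(Mb+|E|)$. Hence $H(Y_{\mathcal C})\le n(\hat Mb+|E|)$. By Han's inequality, in the form of~\cite[Lemma~1]{source}, some $K$-subset $\mathcal K\subset\mathcal C$ satisfies $H(Y_{\mathcal C}|Y_{\mathcal K})\le(1-K/H_v)H(Y_{\mathcal C})$. Therefore
\begin{align*}
(1-\epsilon)k-1&\stackrel{(a)}\le I(W;Y_{\mathcal C})\le I(W;Y_{\mathcal K})+H(Y_{\mathcal C}|Y_{\mathcal K})\\
&\stackrel{(b)}\le\epsilon+\left(1-\frac K{H_v}\right)n(\hat Mb+|E|),
\end{align*}
where $(a)$ is Fano's inequality and $(b)$ uses~\eqref{eq:sec} for the Eve who follows the relays in $\mathcal K$. Dividing by $nb$ and letting $\epsilon\to0$ completes the proof.
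\end{proof}

For $K<\hat M$, the rate of~\cite[Theorem~2(b)]{source}, which is only a lower bound against a static Eve, is thus the exact capacity against a steering one.

\section{Arbitrary Networks with a Hopping Pattern}
\label{sec:hop}
Call a fixed code \emph{key-decoding} if the source's randomness is a uniform bit string that $D$ decodes together with $W$, with error probability at most $\epsilon$.

\begin{thm}
\label{thm:hop}
Consider any 1-2-1 network, with arbitrary edge capacities and any $M$.
\begin{itemize}
\item[(a)] For all integers $K'\ge K\ge1$,
\[
\Pr\{\mathrm{Poisson}(K)\le K'\}\;C(K')\le\Ch(K)\le C(K).
\]
In particular, $\Ch(K)\ge C(K)/2$.
\item[(b)] If key-decoding codes achieve a rate $R$ against a static Eve with $K$ taps, then $\Ch(K)\ge R$.
\item[(c)] $\Ch(1)=C(1)$.
\end{itemize}
\end{thm}

The main step is a hopping pattern under which a steering Eve does no better than an Eve who sees each packet independently, with a probability that depends only on its edge.

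\subsection{Reduction to Independent Sampling}
A \emph{plan} of length $\nu$ and packet size $\beta$ consists of a uniform $k$-bit message $W$ and a list of packets $X_1,\dots,X_P$, with the following properties.
\begin{itemize}
\item Packet $p$ is assigned to an edge $e(p)$ and has at most $c_{e(p)}\beta$ bits. It is a function of the earlier packets that enter the tail of $e(p)$. If the tail is $S$, it is a function of $W$ and the source's randomness.
\item The set $[P]$ is partitioned into $\nu$ classes, possibly empty. Within a class, the edges $e(p)$ are distinct and form a state.
\end{itemize}
The classes need not respect the order of the list. For a plan, $Y$ denotes the packets that enter $D$. For $A\subseteq[P]$ and $q\in[0,1]^P$, put
\[
g(A)=H(W|X_A),\qquad \pi_q(A)=\prod_{p\in A}q_p\prod_{p\notin A}(1-q_p),\qquad F(q)=\sum_A\pi_q(A)g(A).
\]
Let $\Delta=\{y\in[0,1]^E:\sum_ey_e\le K\}$, and define
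\[
\Phi=\min_{y\in\Delta}F\big(y_{e(1)},\dots,y_{e(P)}\big).
\]

\begin{lem}
\label{lem:plan}
Suppose that for every $\delta>0$ there is a plan with $H(W|Y)\le\delta\nu\beta$ and $\Phi\ge(R-\delta)\nu\beta$. Then $\Ch(K)\ge R$.
\end{lem}

We will send many instances of the plan in batches, shuffling each batch anew for every packet. Shuffling alone is not enough, because Eve can follow a whole batch through the network. We therefore run batches at many different speeds at once. To follow batches of one speed, she must vary her tapping frequencies at the matching time scale, and she can do this at only a few scales.

\begin{proof}
Fix a plan, and positive integers $J$, $B\ge P$, $m$ and $N$.

\textbf{The code:}
An \emph{instance} consists of $N$ independent runs of the plan. Its $p$-th packet is the concatenation of their $p$-th packets, and we set $b=N\beta$. Let
\[
\lambda=\frac1{\nu J},\qquad m_j=mB^{j-1},\qquad n=\frac{m_{J+1}}\lambda .
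\]
For $j\in[J+1]$, divide the $n$ slots into consecutive \emph{$j$-windows} of length $m_j/\lambda$.

For $j\in[J]$, each $(j+1)$-window consists of $j$-windows $I_1,\dots,I_B$. It hosts $B-P+1$ \emph{batches} of level $j$, numbered $0,\dots,B-P$, each with $m_j$ instances. Batch $i$ uses the window $I_{i+p}$ for the $p$-th packets of its instances. All instances are independent, and their total number is
\[
Q=\frac n\nu\cdot\frac{B-P+1}B .
\]
The message $U$ of the code consists of all their messages.

In each slot the pattern draws a level $j$ and a class, independently and uniformly, and the state of that class is activated. For each $p$ in the class, at most one batch of level $j$ uses the current $j$-window for $p$. We say that the slot is a \emph{turn} of this batch for $p$. If some instances of the batch have not yet been called for $p$, the pattern \emph{calls} one of them uniformly at random. If that instance has also been called for $1,\dots,p-1$, the tail of $e(p)$ can compute its $p$-th packet, and sends it. In all other cases an active edge carries zeros. The pattern depends neither on the data nor on $N$.

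\textbf{Reliability:}
Consider a batch of size $\mu=m_j$. Its number $T$ of turns for $p$ is binomial with mean $\mu$, so
\begin{equation}
\E|T-\mu|\le\sqrt\mu .
\label{eq:turns}
\end{equation}
On average, at most $P\sqrt\mu\le P\mu/\sqrt m$ of its instances miss a call. The destination knows from $\Omega$ which ones these are. Hence, if $Y'$ is its observation in the code,
\begin{equation}
H(U|Y')\le NQ\left(H(W|Y)+\frac{kP}{\sqrt m}\right).
\label{eq:rel}
\end{equation}

\textbf{Sampling within a batch:}
Fix a deterministic steering Eve. For an instance $\iota$, let $A_\iota$ be the set of $p$ such that $\iota$ is called for $p$ while Eve taps $e(p)$. Fix a batch of size $\mu$. Let $q_p$ be the fraction of its window for $p$ during which Eve taps $e(p)$. Since Eve is adaptive, $q_p$ is random.

Let $\mathcal I$ be a set of instances of the batch that is determined before this window starts. Let $\mathcal I'=\{\iota\in\mathcal I:p\in A_\iota\}$. We claim that
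\begin{equation}
\E\,\big|\,|\mathcal I'|-q_p|\mathcal I|\,\big|\le3\sqrt\mu .
\label{eq:split}
\end{equation}
To see this, condition on all messages, the source's randomness and the pattern before the window. For a slot $t$ of the window, let $\xi_t$ indicate that Eve taps $e(p)$, and let $\chi_t$ indicate that a member of $\mathcal I$ is called for $p$. Let $\rho_t$ be the proportion of members of $\mathcal I$ among the instances not yet called for $p$, with $\rho_t=0$ if none remain. Both $\xi_t$ and $\rho_t$ are determined by the past, and given the past $\chi_t$ has mean $\lambda\rho_t$. The window has $\mu/\lambda$ slots, so
\[
|\mathcal I'|-q_p|\mathcal I|=\sum_t\xi_t(\chi_t-\lambda\rho_t)+\lambda\sum_t\xi_t\Big(\rho_t-\frac{|\mathcal I|}\mu\Big).
\]
The first term is a sum of martingale differences with second moment at most $\mu$. Its mean absolute value is at most $\sqrt\mu$.

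Each slot is a turn with probability $\lambda$, independently of the past. The mean absolute value of the second term is therefore at most the expected sum of $|\rho_t-|\mathcal I|/\mu|$ over the turns. The order of the calls is a uniform permutation, independent of the times of the turns. When $r\ge1$ instances remain they form a uniform $r$-subset, so $\rho_t$ has mean $|\mathcal I|/\mu$ and variance at most $1/(4r)$. These turns contribute at most $\sum_{r=1}^\mu 1/(2\sqrt r)\le\sqrt\mu$. The later turns contribute at most $\sqrt\mu$ by~\eqref{eq:turns}. This proves~\eqref{eq:split}.

Now fix $A\subseteq[P]$. For $p=1,\dots,P$, apply~\eqref{eq:split} to the instances with $A_\iota\cap[p-1]=A\cap[p-1]$. The same bound holds for the deviation of $|\mathcal I\setminus\mathcal I'|$ from $(1-q_p)|\mathcal I|$, and earlier errors are multiplied by factors in $[0,1]$. So the number of instances with $A_\iota=A$ differs from $\mu\pi_q(A)$ by at most $3P\sqrt\mu$ in mean absolute value. Since $0\le g\le k$,
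\begin{equation}
\E\sum_{\iota\text{ in the batch}}g(A_\iota)\ge\mu\,\E F(q)-\mu\,\frac{3kP2^P}{\sqrt m}.
\label{eq:batch}
\end{equation}

\textbf{Averaging over the levels:}
For a batch of level $j$, let $y_e$ be the fraction of its host $(j+1)$-window during which Eve taps $e$. Then $y\in\Delta$. The partial derivatives of $F$ are at most $k$ in absolute value, so
\begin{equation}
F(q)\ge\Phi-k\sum_{p=1}^P|q_p-y_{e(p)}| .
\label{eq:lip}
\end{equation}
Fix $p$ and any realization of Eve's taps. Let $\xi\in\{0,1\}^n$ indicate the slots in which she taps $e(p)$. Let $f_j\in\mathbb R^n$ be obtained by averaging $\xi$ over each $j$-window. The $f_j$ are orthogonal projections of $\xi$ onto nested subspaces, and hence $\sum_{j=1}^J\|f_j-f_{j+1}\|_2^2\le\|\xi\|_2^2\le n$. Therefore
\begin{equation}
\sum_{\text{batches}}\mu\,|q_p-y_{e(p)}|\stackrel{(a)}\le\lambda\sum_{j=1}^J\|f_j-f_{j+1}\|_1\stackrel{(b)}\le\lambda n\sqrt J=\frac n{\nu\sqrt J},
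\label{eq:scales}
\end{equation}
where $(a)$ holds because each $j$-window is used for $p$ by at most one batch of level $j$, and $(b)$ is the Cauchy--Schwarz inequality for $nJ$ terms. Combining~\eqref{eq:batch}--\eqref{eq:scales} with $Q\le n/\nu$ gives
\begin{equation}
\E\sum_\iota g(A_\iota)\ge Q\Phi-\frac{nk}\nu\left(\frac P{\sqrt J}+\frac{3P2^P}{\sqrt m}\right).
\label{eq:sumg}
\end{equation}

\textbf{Equivocation:}
The list $\mathbf A=(A_\iota)_\iota$ may depend on the data, and we must account for this. For a fixed list $a$, let $X_a$ be the true values of the packets that it names, and let $P_a$ be the joint law of $(U,X_a)$. Eve's view is a function of $(\Omega,\mathbf A,X_{\mathbf A})$.

Condition on a value of $\Omega$, which does not change the law of the data. Since $\Pr\{U=u,\mathbf A=a,X_a=x\}\le P_a(u|x)P_a(x)$, we have
\[
-\log\Pr\{U=u\mid\mathbf A=a,X_a=x\}\ge-\log P_a(u|x)-\log\frac{P_a(x)}{\Pr\{\mathbf A=a,X_a=x\}} .
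\]
By Jensen's inequality, the last logarithm has mean at most $\log\sum_{a,x}P_a(x)=QP$.

The instances are independent, so $-\log P_{\mathbf A}(U|X_{\mathbf A})=\sum_\iota\Lambda_{\iota,A_\iota}$. Here, for each fixed $A$, $\Lambda_{\iota,A}$ is a sum of $N$ i.i.d.\ finite-valued terms with mean $g(A)$. In particular $\E\sum_{\iota,A}|\Lambda_{\iota,A}-Ng(A)|=O(\sqrt N)$. It follows that
\begin{equation}
H(U|Z)\ge N\,\E\sum_\iota g(A_\iota)-O(\sqrt N),
\label{eq:equiv}
\end{equation}
with a constant that depends neither on $N$ nor on Eve.

Divide~\eqref{eq:rel} and~\eqref{eq:equiv} by $nb=nN\beta$ and use~\eqref{eq:sumg}. Taking $J$, $B$ and $m$ large, and then $N$ large, gives $H(U|Y')\le2\delta nb$ and $H(U|Z)\ge(R-2\delta)nb$. Lemma~\ref{lem:amp} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hop}}
For a fixed code, let $n_e$ be the number of slots in which $e$ is active, and let $T_e$ be everything sent on $e$. We ignore edges with $n_e=0$.

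\smallskip
\textbf{(a) Outer Bound:}
Given $\Omega=\omega$, a hopping code is a fixed code. Security against a steering Eve implies $I(W;T_{\mathcal T}|\Omega)\le\epsilon$ for every set $\mathcal T$ of at most $K$ edges. By averaging, there is an $\omega$ for which the error probability and all these leakages sum to at most $(2^{|E|}+1)\epsilon$. Hence $\Ch(K)\le C(K)$.

\textbf{Achievability:}
Take a fixed code that is secure against $K'$ static taps. Run $N$ independent copies of it, where $N$ is a common multiple of the $n_e$. We repack them into a plan with $\nu=n$ and $\beta=Nb$. Edge $e$ gets $n_e$ packets, each of which holds the \emph{entire} transcript $T_e$ of $N/n_e$ copies. The packets are listed in a topological order of their edges, and the $n$ states of the original schedule give the classes. By Fano's inequality, the equivocation at $D$ is at most $N(1+\epsilon k)=O(\epsilon)\nu\beta$.

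Sample the packets according to $y\in\Delta$. For any one copy, the edges whose transcripts are seen form a random set $\mathcal T$, which contains each $e$ independently with probability $y_e$. The copies are independent, so
\begin{equation}
\Phi=N\min_{y\in\Delta}\E\,\varphi(\mathcal T),\qquad\text{where }\varphi(\mathcal T)=H(W|T_{\mathcal T})\text{ for fixed }\mathcal T.
\label{eq:phi}
\end{equation}
Here $\varphi\ge0$, and $\varphi(\mathcal T)\ge k-\epsilon$ whenever $|\mathcal T|\le K'$.

Hoeffding~\cite[Theorem~4]{hoeffding} proved the following. If $X$ counts the successes in $r$ independent trials and has mean $\mu$, then $\Pr\{X\le c\}\ge\Pr\{\mathrm{Bin}(r,\mu/r)\le c\}$ for all integers $c$ with $\mu\le c\le r$. We apply this to $|\mathcal T|$, add trials of probability zero, and let $r\to\infty$. Since $\mu\le K\le K'$, we obtain
\[
\Phi\ge N(k-\epsilon)\Pr\{\mathrm{Poisson}(K)\le K'\}.
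\]
Lemma~\ref{lem:plan} gives the lower bound. For $K'=K$ the probability is at least $1/2$, because a Poisson variable with integer mean has that mean as its median~\cite{teicher}.

\smallskip
\textbf{(b)}
Use the same plan, but let the message of each copy be the pair $U$ formed by $W$ and the source's randomness. The destination decodes $U$, and every transcript is a function of $U$. Thus~\eqref{eq:phi} holds with
\[
\varphi(\mathcal T)=H(U|T_{\mathcal T})=H(U)-H(T_{\mathcal T}),
\]
which is nonincreasing and supermodular. Consequently $\E\varphi(\mathcal T)$ is multilinear and nonincreasing in $y$, with nonnegative mixed second derivatives. It is therefore concave along any line that increases one coordinate and decreases another by the same amount.

We now use pipage rounding~\cite{pipage}. First raise $y$ until its sum is the integer $\min(K,|E|)$. If one coordinate is fractional, then two are. Move these two in opposite directions until one of them becomes integral. By concavity, one of the two ways of doing so does not increase the expectation. Repeating this, we see that the minimum in~\eqref{eq:phi} is attained by a deterministic set $\mathcal T$ of at most $K$ edges. For such a set, $\varphi(\mathcal T)\ge H(W|T_{\mathcal T})\ge k-\epsilon$. Lemma~\ref{lem:plan} gives the claim.

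\smallskip
\textbf{(c)}
Take a fixed code that is secure against one static tap, with $\epsilon\le1$. Put $u_e=H(T_e)+1$, so that $H(T_e|W)\ge u_e-2$. Fix an integer $L$ and run $N\ge L$ independent copies. Asymptotic notation below refers to $N\to\infty$.

On edge $e$ we send $Ln_e$ packets of $\lceil Nu_e/(Ln_e)\rceil$ bits each. Every bit is an independently and uniformly chosen Boolean function of $T_e^N$. Since $u_e\le n_ec_eb+1$, these packets fit into a plan with
\[
\nu=Ln,\qquad\beta=\lceil N(b+2/c_{\min})/L\rceil .
\]
The packets form a random binning of $T_e^N$ at rate at least $u_e>H(T_e)$. The head of $e$ therefore recovers $T_e^N$ with probability $1-o(1)$, and can continue the original code.

Fix a set $A$ of packets. Let $f_e$ be the fraction of the packets of $e$ that lie in $A$, and let $\theta=(\sum_ef_e-1)^+$. On each edge $e$, set aside $\lceil N(3+\theta u_e)\rceil$ of the bits in $A$, or all of them if there are fewer. Order the edges by increasing $u_e$. If any bits remain on $e$, then the bits remaining on $e$ and on the earlier edges number at most
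\[
Nu_e(1+\theta)-N(3+\theta u_e)+O(1)=N(u_e-3)+O(1).
\]
On the other hand, $-\log P(T_e^N|W^N)\ge N(u_e-5/2)$ with probability $1-o(1)$. By the leftover hash lemma, the bits remaining on $e$ are asymptotically uniform and independent of $W^N$ and of the bits remaining on the earlier edges. So, on average over the Boolean functions, all remaining bits together are within total variation distance $o(1)$ of being independent of $W^N$.

The number of sets $A$ does not depend on $N$. We can therefore fix the functions so that this holds for every $A$ and the decoding errors vanish. Decoding errors and $o(1)$ changes in total variation alter our entropies by $o(N)$, since all variables have $O(N)$ bits. Subtracting the bits that were set aside gives
\[
g(A)\ge Nk-N\sum_e(3+\theta u_e)-o(N).
\]
Under independent sampling with $\sum_ey_e\le1$, we have $\E\theta\le\sum_e\E|f_e-y_e|\le|E|/\sqrt L$. Thus
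\[
\frac\Phi{\nu\beta}\ge\frac{k-3|E|-|E|L^{-1/2}\sum_eu_e}{n(b+2/c_{\min})}-o(1),
\]
while the equivocation at $D$ is at most $N(1+\epsilon k)+o(N)$. We let $N\to\infty$, then $L\to\infty$, and then $\epsilon\to0$, recalling that $b\ge1/\epsilon$. Lemma~\ref{lem:plan} gives $\Ch(1)\ge C(1)$. \hfill$\square$

\subsection{Discussion}
The schemes of~\cite{source} and~\cite{atomic} are key-decoding, so hopping preserves all of their rates. Combined with the static outer bounds of~\cite{source}, this determines $\Ch(K)$ in the following cases. Here $H_e$ is the maximum number of edge disjoint paths.
\begin{itemize}
\item For unit capacity networks with $M=1$, $\Ch(K)=(1-K/H_e)^+$.
\item For unit capacity networks with $H_e=H_v$, $\Ch(K)=\min(M,H_e)(1-K/H_e)^+$.
\item For diamond networks with $M=1$ and arbitrary path capacities, $\Ch(K)$ is given by the formula of~\cite[Theorem~4]{source}.
\end{itemize}
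The length of the pattern in Lemma~\ref{lem:plan} does not grow with the packet size. The shared randomness can therefore be made an arbitrarily small fraction of the message.

\paragraph*{Example 1}
Consider the unit capacity diamond network with $N\ge2$ relays and $K=1$. For $M=1$ we have $C=\Ch=1-1/N$, but $\Cs=0$. For $M=2$, all three capacities equal $2(1-1/N)$. Here a second beam at the terminals removes the need for a shared pattern.

\paragraph*{Example 2}
The network of~\cite[Example~1]{source} has $H_e=4$, $H_v=2$, $M=2$ and $K=1$. For it, $C=\Ch=3/2$ and $\Cs=1$.

\section{A Network in which Steering Helps the Eavesdropper}
\label{sec:gap}

\begin{thm}
\label{thm:gap}
For every $K\ge8$ there is a 1-2-1 network with $M=1$ and unequal edge capacities such that
\[
\Ch(K)\le42.95<42.957\le C(K).
\]
\end{thm}

The construction rests on a fact about two disjoint triangles: covering their six sides takes four vertices, but a fractional cover has weight three. A steering Eve can use the fractional cover, by giving half a tap to each vertex. The network is built so that the halves she collects from adjacent vertices must complement each other.

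\begin{proof}
\textbf{The network:}
Let $L=1000K$. We use two kinds of \emph{pipe} of capacity $d$ from a node $x$ to a node $y$, each with its own internal relays.
\begin{itemize}
\item An \emph{exposed} pipe is a path of three edges whose middle edge has capacity $d$. Its content is what the middle edge carries.
\item A \emph{spread} pipe leads from $x$ through $L$ parallel relays to a single relay $w$, and from $w$ through $L$ further parallel relays to $y$. The edges entering $w$ have capacity $d$. Its content is what $w$ receives.
\end{itemize}
All other edges inside pipes have capacity equal to the sum of the capacities of all pipes. Given $\Omega$, the content of a pipe has at most $dnb$ bits and determines everything that $y$ receives through it. We name each pipe by its content.

To add a pipe \emph{with given inputs} means to join two new relays by that pipe, and to feed the first of them from the end node of each input. Each feed is a spread pipe with the capacity of that input. Given $\Omega$, the new content is a function of the inputs.

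Let $i$ range over $\{1,2\}\times\mathbb Z_3$, with $i+1$ taken in the second coordinate. The six indices thus form two triangles. The \emph{core} of the network is as follows.
\begin{itemize}
\item A spread pipe of capacity $12$ leads from $S$ to a relay $u$. Six ordinary edges of capacity $12$ lead from $u$ to relays $v_i$. Their transcripts are $X_i$.
\item Two spread pipes $l_i$ and $r_i$ lead from $v_i$ to new relays, and a spread pipe $z_i$ leads from $S$ to a new relay. All three have capacity $1$.
\item A spread pipe $s_i$ of capacity $1$ has inputs $r_i,l_{i+1}$.
\item An exposed pipe $Q_i$ of capacity $3$ has inputs $l_i,r_{i+1},z_i$.
\item Two exposed pipes $B_1,B_2$ of capacity $3$ each have all six $s_i$ as inputs.
\end{itemize}
We then add the fifteen \emph{tests} listed below. A test with parameters $(d,t)$ has a spread pipe $\Gamma$ of capacity $d$ with the listed inputs. The end node of $\Gamma$ also receives $K-t$ exposed pipes of capacity $d$ from $S$, called \emph{share pipes}. It is joined to $D$ by a spread pipe of capacity $d$, the \emph{output} of the test. Nothing else enters $D$, and the outputs have total capacity $43$.
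\begin{center}
\begin{tabular}{cclcc}
\hline
Type&Number of tests&Inputs of $\Gamma$&$d$&$t$\\
\hline
1&one&all $l_i$ and $r_i$&12&0\\
2&one for each $i$&$Q_i$&3&0\\
3&one&$B_1,B_2$&6&0\\
4&one for each $i$&$s_i,z_i$&1&2\\
5&one&all $l_i$ and $r_i$&1&5\\
\hline
\end{tabular}
\end{center}

\textbf{Achievability against a static Eve:}
We first suppose that Eve does not tap spread pipes, and we send one symbol of a large binary field per unit of pipe capacity. The source draws the $l_i$, $r_i$ and $z_i$ independently and uniformly. Fix a field element $\alpha\notin\{0,1\}$ and put
\begin{gather*}
X_i=(l_i,r_i),\qquad s_i=r_i+l_{i+1},\qquad Q_i=(l_i,r_{i+1},z_i),\\
B_1=(s_{(1,j)}+s_{(2,j)})_{j\in\mathbb Z_3},\qquad B_2=(s_{(1,j)}+\alpha s_{(2,j)})_{j\in\mathbb Z_3}.
\end{gather*}
The core variables that Eve can tap are the $X_i$, the $Q_i$, $B_1$ and $B_2$. For each test we choose $\Gamma$ to be uniform and independent of any $t$ of them.

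For types 1--3, let $\Gamma$ be the list of its inputs, which is uniform.

For type 4, let $\Gamma=s_i+z_i$. Unless Eve taps $Q_i$, this is masked by $z_i$. If she taps $Q_i$, we must check that $s_i$ is not in the span of $l_i$, $r_{i+1}$ and her second variable. No $X_j$ or $Q_j$ contains both $r_i$ and $l_{i+1}$, which settles these cases. If the second variable is $B_1$ or $B_2$, we can change $r_i$ and compensate with the corresponding $r$ in the other triangle. This changes $s_i$ and leaves her view unchanged.

For type 5, any five of the variables span a proper subspace of the $12$-dimensional space of linear forms in the $l_i$ and $r_i$, once the independent $z_i$ are disregarded. Indeed, with at most one of $B_1,B_2$, the dimension is at most $3+4\cdot2=11$. With both, one triangle receives at most one of the other three taps, and at most $3+2=5$ of its six dimensions are spanned. Since the field is large, we can take for $\Gamma$ a linear form outside all these subspaces.

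Each test carries $d$ message symbols. The source adds $\Gamma$ to them and sends the sum as $K-t$ fresh additive shares on the share pipes. The end node of $\Gamma$ recovers the message symbols and outputs them. Any two tests have at least $2K-7>K$ share pipes in total, so Eve holds all shares of at most one test. In that case she has at most $t$ taps left, and $\Gamma$ masks the message. The shares she holds from the other tests are independent and uniform. Thus $43$ symbols are sent with perfect secrecy.

To allow taps on spread pipes, run $L$ independent copies of this code, and send the $j$-th copy through the $j$-th parallel relays of every spread pipe. Such taps affect at most $K$ copies, and the other copies remain perfectly secure. An outer MDS wiretap code across the copies, as in~\cite{caiyeung}, keeps a fraction $1-K/L$ of the rate with perfect secrecy.

It remains to schedule the edges. Scale the loads so that a pipe of capacity $d$ has load $d$, and give each edge the time fraction load/capacity. In particular, each edge leaving $u$ gets the fraction $1/6$, and each edge entering a relay $w$ gets $1/L$. At every node, the incoming fractions sum to at most $1$, and so do the outgoing ones. By K\H{o}nig's edge colouring theorem for bipartite multigraphs, a finite sequence of states realizes these rational fractions. We repeat this sequence and pipeline many independent blocks in topological order. This gives $C(K)\ge43(1-K/L)=42.957$.

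\textbf{Outer Bound against a steering Eve:}
Suppose that hopping codes achieve a rate larger than $43-\delta$, with $\delta>0$. We show that $\delta\ge1/20$. From now on, all information quantities are divided by $nb$.

Let $O$ be the list of all outputs. By Fano's inequality and~\eqref{eq:sec}, some code satisfies $H(O|Z)\ge I(W;O|Z)\ge43-\delta$ for every steering Eve. Fix a test. Let Eve tap its $K-t$ share pipes and use her other $t$ taps in any way. The other outputs have entropy at most $43-d$ given $\Omega$, and the output of this test is a function of $(\Gamma,Z)$. Hence
\begin{equation}
H(\Gamma|Z)\ge d-\delta .
\label{eq:test}
\end{equation}

Let $\Theta$ be a uniformly random subset of the slots, independent of the data and of $\Omega$. Let $\hat X_i$ be the part of $X_i$ that is sent in the slots of $\Theta$. With a single tap, Eve can obtain $\hat X_i$ and $\hat X_j$ for any two indices $i\ne j$. To do so, she chooses between the two edges by a fair coin in every slot. At most one of them is active, since both leave $u$. If one is active, she puts the slot in $\Theta$ exactly when she has tapped it. If neither is active, she decides by a fresh fair coin. The resulting $\Theta$ has the required law. In the same way, three taps give her all of $\hat X=(\hat X_i)_i$.

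All entropies below are conditioned on $(\Omega,\Theta)$. We write $X=(X_i)_i$ and $s=(s_i)_i$. Since $u$ has one transmit beam, $\sum_iH(X_i)\le12$. By~\eqref{eq:test} for type 1, $H(X)\ge12-\delta$. If $X_{\rm rest}$ denotes the four transcripts other than $X_i$ and $X_{i+1}$, it follows that
\begin{equation}
I(X_i,X_{i+1};X_{\rm rest})\le\delta .
\label{eq:indep}
\end{equation}
Types 2 and 3 give $H(Q_i)\ge3-\delta$ and $H(B_1,B_2)\ge6-\delta$. These variables are functions of three and of six unit pipes, respectively, so
\begin{equation}
H(l_i,r_{i+1},z_i|Q_i)\le\delta,\qquad H(s|B_1,B_2)\le\delta .
\label{eq:invert}
\end{equation}
For type 4, let Eve use her two taps to obtain $Q_i$ and $(\hat X_i,\hat X_{i+1})$. Then
\begin{align*}
1-\delta&\le H(s_i,z_i\mid Q_i,\hat X_i,\hat X_{i+1})\\
&\stackrel{(a)}\le\delta+H(s_i\mid l_i,r_{i+1},\hat X_i,\hat X_{i+1})\\
&\stackrel{(b)}\le2\delta+H(s_i\mid l_i,r_{i+1},\hat X_i,\hat X_{i+1},X_{\rm rest})\\
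&\stackrel{(c)}\le2\delta+H\big(s_i\mid\hat X,(s_j)_{j\ne i}\big).
\end{align*}
Here $(a)$ uses~\eqref{eq:invert}. Step $(b)$ uses~\eqref{eq:indep}, since all variables in the previous line are functions of $(X_i,X_{i+1})$. Step $(c)$ holds because the other four $\hat X_j$ and all $s_j$ with $j\ne i$ are functions of $(l_i,r_{i+1},X_{\rm rest})$.

The chain rule now gives $H(s|\hat X)\ge6-18\delta$. Moreover $H(\hat X)\ge H(X)/2$, because $\Theta$ and its complement have the same law. As $\hat X$ and $s$ are functions of $X$,
\[
H(X|\hat X,s)=H(X)-H(\hat X)-H(s|\hat X)\le18\delta .
\]
Finally, for type 5, let Eve use two taps on $B_1,B_2$ and three taps to obtain $\hat X$. The variable $\Gamma$ of this test is a function of $X$, so
\[
1-\delta\le H(X\mid\hat X,B_1,B_2)\le H(s|B_1,B_2)+H(X|\hat X,s)\le19\delta .
\]
Thus $\delta\ge1/20$, and $\Ch(K)\le42.95$.
\end{proof}

\section{Conclusions}
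\label{sec:concl}
We studied 1-2-1 networks in which the eavesdropper steers her wiretaps in every slot. Without shared randomness she can follow any $K$ relays, and this leads to an exact capacity formula for unit capacity networks. With a shared hopping pattern, every network keeps at least half of its static secure capacity, and it keeps all of it when $K=1$. For $K\ge8$, a strict loss can occur.

The loss in Theorem~\ref{thm:gap} is small, and we do not know whether the constant $1/2$ is the best possible. We also leave open whether a loss can occur for $2\le K\le7$. Finally, our hopping codes use long blocks and large relay buffers, and their delay has not been optimized.

\appendix[Proof of Lemma~\ref{lem:amp}]
We may assume that $R>5\delta$. Let $U$ have $k$ bits. Run the given code $\ell^2$ times, with independent uniform messages $U_j$ and fresh randomness, and group the runs into $\ell$ frames of $\ell$ runs. Let $Z_j$ be the view of a deterministic Eve in run $j$, and let $\bar Z=(Z_j)_j$.

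In run $j$, Eve follows a strategy that is determined by $Z_{[j-1]}$. Hence the $U_j$ are independent given $\bar Z$, with laws $P(u_j|Z_{[j]})$. Given the earlier runs, the variable $-\log P(U_j|Z_{[j]})$ has mean at least $(R-\delta)nb$. It is bounded by a constant independent of $\ell$, since one run admits only finitely many strategies and views. By Azuma's inequality, its sum over a frame is at least $\ell(R-2\delta)nb$, except with probability exponentially small in $\ell$.

By the Slepian--Wolf theorem, $D$ can recover the messages of a frame from its observations and a syndrome of $\lceil2\delta\ell nb\rceil$ bits, with exponentially small error probability. Regard the messages of a frame as an element of $\mathbb F_{2^{\ell k}}$. The source draws one uniform nonzero element $\gamma$ of this field. The hash of a frame consists of the first $\lfloor\ell(R-5\delta)nb\rfloor$ bits of its product with $\gamma$, which defines a universal family. After the last run, the source sends $\gamma$ and all syndromes in the clear along one path. In particular, $\gamma$ is independent of the $U_j$ and of $\bar Z$.

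By the leftover hash lemma, the hash of each frame is exponentially close to being uniform and independent of $\bar Z$, $\gamma$ and the syndrome of that frame. The frames are independent given $(\bar Z,\gamma)$, so these $\ell$ distances add. Let $W$ be the list of the hashes. It has $O(\ell^2)$ bits, so its mutual information with $\bar Z$, $\gamma$ and all syndromes tends to zero, uniformly over Eve's strategies. The destination recovers $W$ with probability tending to one.

Each hash is a surjective linear map, so $W$ is uniform and independent of $\gamma$. The source can therefore start from a given message $W$, draw $\gamma$, and draw the frames uniformly among the preimages. This gives the same joint law.

The final transmission takes $O(\delta n\ell^2)+O(\ell)$ slots, where the first constant depends only on $c_{\min}$. As $\ell\to\infty$, the rate therefore tends to at least $(R-5\delta)/(1+O(\delta))$. Letting $\delta\to0$ completes the proof. \hfill$\square$

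\end{document}
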